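\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bbx}{\mathbf{X}}
\newcommand{\mspe}{\mathrm{MSPE}}

\begin{document}
\title[Optimality of the assumptionless Lasso bound]{Optimality of the assumptionless Lasso bound for high-dimensional, locally i.i.d.\ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chatterjee's bound on the prediction error of the Lasso, with $n$ observations, $p$ bounded covariates and $\ell^1$ radius $K$, has a term of order $K^2\sqrt{(\log p)/n}$. For i.i.d.\ data this term is known to be far too large. Its proof, however, needs only that every two covariates form an i.i.d.\ sample. We show that under this hypothesis no estimator of the coefficients improves on the bound by more than a constant factor, if $n$ is large and $n^2\le p\le e^{n/2}$. More generally, if every $d$ covariates and the response form an i.i.d.\ sample, then the minimax order of the term is $K^2\sqrt{(\log p)/(dn)}$ and the Lasso attains it, provided that $p\ge n^d$ and $d(\log ed)^4\log p\le n$.
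\end{abstract}
\maketitle

\section{Introduction}\label{intro}
Consider a linear regression with $n$ observations, $p$ covariates bounded by $M$, Gaussian errors of variance $\sigma^2$, and a coefficient vector of $\ell^1$ norm at most $K$. The Lasso of Tibshirani \cite{tibs96} minimizes the residual sum of squares over the $\ell^1$ ball of radius $K$. Chatterjee \cite{chatterjee13} showed that for i.i.d.\ observations, whatever the law of the covariates, its mean squared prediction error is at most
\begin{equation}\label{old}
2KM\sigma\sqrt{\frac{2\log (2p)}{n}} + 8K^2M^2\sqrt{\frac{2\log (2p^2)}{n}}.
\end{equation}
This gives consistency when $K=o((n/\log p)^{1/4})$, a condition that goes back to Greenshtein and Ritov \cite{gr}.

The first term of \eqref{old} has the right order when $p$ is large; see Raskutti, Wainwright and Yu \cite{rwy}. The second does not. The work of Srebro, Sridharan and Tewari \cite{sst}, Foygel and Srebro \cite{fs} and Bartlett, Mendelson and Neeman \cite{bmn} replaces it by $K^2M^2/n$ times logarithmic factors, so that $K$ may grow almost like $\sqrt n$. The logarithms in the underlying matrix estimates have been reduced by Brugiapaglia et al.\ \cite{bdjr} and, for flat orthogonal systems, by Burstein, Iosevich and Krause \cite{bik}.

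These improvements use the independence of entire rows of the design matrix. The proof of \eqref{old} looks at two columns at a time, and remains valid as soon as every pair of columns is an i.i.d.\ sample. Hypotheses on two covariates at a time are familiar in high-dimensional time series; for instance, Babii, Ghysels and Striaukas \cite{bgs} put mixing conditions on each product of two covariates. It is natural to ask how much of the improvement survives under such a hypothesis.

This note shows that none of it does when $n^2\le p\le e^{n/2}$ and $n$ is large. In that range the smaller of \eqref{old} and $K^2M^2$ is the minimax risk up to a universal constant, logarithms included. We also determine what is gained by looking at $d$ columns at a time, for $p\ge n^d$ and $d$ almost as large as $n/\log p$: the second term is divided by $\sqrt d$, and by no more. In particular the exponent $1/4$ is correct for every fixed $d$. A restriction of the form $p\ge n^{cd}$ is necessary for this conclusion.

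\section{The setup}\label{setup}
Let $\bbx=(X_1,\ldots,X_p)$ be a random vector with $|X_j|\le M$ for all $j$, and let $\beta^*\in\rr^p$ satisfy $\|\beta^*\|_1\le K$. We observe $(Y_i,\bbx_i)$ for $1\le i\le n$, where
\[
Y_i=\beta^*\cdot\bbx_i+\ve_i .
\]
Each row $\bbx_i=(X_{i,1},\ldots,X_{i,p})$ has the law of $\bbx$, but the rows may be dependent. The errors $\ve_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the design $(\bbx_1,\ldots,\bbx_n)$. The numbers $n,p\ge2$, $K,M>0$ and $\sigma\ge0$ are known. A {\it model} is a choice of $\beta^*$ and of the joint law of the design.

Let $d\ge2$ be an integer. We say that {\it the design is $d$-locally i.i.d.} if for every set $J$ of at most $d$ indices, the $n$ vectors $(X_{i,j})_{j\in J}$ are independent. We say that {\it the data are $d$-locally i.i.d.} if for every such $J$ the $n$ vectors
\[
\bigl(Y_i,\,\ve_i,\,(X_{i,j})_{j\in J}\bigr)
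\]
are independent. Under this stronger condition, every statistic computed from the response and $d$ prespecified covariates has exactly the law that it has for an i.i.d.\ sample.

Let $\Sigma:=\ee(\bbx\bbx^T)$ and $\hat\Sigma:=n^{-1}\sum_i\bbx_i\bbx_i^T$, and write $\|u\|_\Sigma^2:=u\cdot\Sigma u$. An {\it estimator} $\tilde\beta$ is an $\rr^p$-valued function of the data, possibly randomized. As in \cite{chatterjee13}, its mean squared prediction error is
\[
\mspe(\tilde\beta):=\ee(\tilde\beta\cdot\bbx-\beta^*\cdot\bbx)^2=\ee\|\tilde\beta-\beta^*\|_\Sigma^2,
\]
where $\bbx$ is independent of the data. The Lasso, with any measurable rule for breaking ties, is denoted by $\tilde\beta^K$. The letters $c$ and $C$ stand for positive universal constants that may change from line to line, and $n_0$ is a sufficiently large universal constant.

\section{The minimax prediction error}\label{main}
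Our main result is a lower bound that applies to all estimators.

\begin{thm}\label{lower}
Suppose that
\begin{equation}\label{range}
n\ge n_0,\qquad d\ge 2,\qquad n^d\le p\le e^{n/d}.
\end{equation}
For every estimator $\tilde\beta$ there is a model with $d$-locally i.i.d.\ data in which
\[
\mspe(\tilde\beta)\ge c\min\biggl\{K^2M^2,\ KM\sigma\sqrt{\frac{\log p}{n}}+K^2M^2\sqrt{\frac{\log p}{dn}}\biggr\}.
\]
\end{thm}

The Lasso has a matching upper bound, which needs only the weaker of the two conditions.

\begin{thm}\label{upper}
In every model whose design is $d$-locally i.i.d.,
\[
\mspe(\tilde\beta^K)\le 4KM\sigma\sqrt{\frac{2\log (2p)}{n}}+CK^2M^2\biggl(\sqrt{\frac{\log p}{dn}}+\frac{(\log d)^2\log p}{n}\biggr).
\]
\end{thm}

The last term is absorbed by the previous one if $d(\log d)^4\log p\le n$, and the error of the Lasso never exceeds $4K^2M^2$. Under this condition and \eqref{range}, the expression in Theorem \ref{lower} is therefore the order of both the minimax risk and the worst-case risk of the Lasso. For example, fix $d$, $M$ and $\sigma$, and let $p\ge n^d$ and $\log p=o(n)$. Then a uniformly prediction consistent estimator exists if and only if
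\[
K=o\bigl((n/\log p)^{1/4}\bigr).
\]
The in-sample error $\|\tilde\beta^K-\beta^*\|_{\hat\Sigma}^2$ tends to zero as soon as $K=o((n/\log p)^{1/2})$, by \cite[Theorem 2]{chatterjee13}. So the gap between the two exponents in \cite{chatterjee13}, which disappears for i.i.d.\ data, is real for locally i.i.d.\ data.

The term containing $\sigma$ in Theorem \ref{lower} is classical \cite{rwy}. The new term comes from a design in which two combinations of covariates reproduce the signal exactly on the sample. One does so in the population as well, the other does not, and the data do not reveal which is which. The spurious combination is hidden at a random location, as in lower bounds for sparse principal components \cite{br}. The resulting law is then adjusted to make it exactly locally i.i.d. Adjustments of this kind go back to Alon, Goldreich and Mansour \cite{agm}. We adapt the duality argument that O'Donnell and Zhao \cite{oz} gave for random bits to the case where each coordinate is a whole column. The proof of Theorem \ref{upper} uses Maurey's random sampling at several scales, an idea that we take from Bourgain \cite{bourgain14} and Haviv and Regev \cite{hr}.

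The lower bound also holds for stationary time series, if \eqref{range} holds with $2n$ in place of $n$. Concatenate independent copies of a model with $2n$ rows and shift the origin uniformly at random. This gives a strictly stationary sequence in which any $d$ covariates and the response form an i.i.d.\ sequence. With probability at least $1/2$ its first $n$ terms lie in a single copy, and Theorem \ref{lower} applies to that copy.

\section{Independent covariates}
The example behind Theorem \ref{lower} has a singular and unknown $\Sigma$, and the conclusion concerns linear predictors only. These features can be removed if one asks only that the design be locally i.i.d.

\begin{thm}\label{signs}
Suppose that \eqref{range} holds, and let
\begin{equation}\label{sdef}
s:=\biggl\lceil 210\sqrt{\frac{dn}{\log p}}\,\biggr\rceil .
\end{equation}
Let $\tilde f$ be any rule that assigns to the data a function on $\rr^p$. There is a model with a $d$-locally i.i.d.\ design, in which $\bbx$ is uniform on $\{-M,M\}^p$ and $\beta^*$ has exactly $s$ nonzero entries, each equal to $\pm K/s$, such that
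\[
\ee(\tilde f(\bbx)-\beta^*\cdot\bbx)^2\ge \frac{K^2M^2}{5s}=\frac15\,\ee(\beta^*\cdot\bbx)^2 .
\]
\end{thm}

Thus even when $\sigma=0$ and $\Sigma=M^2I$, an $s$-sparse vector cannot be estimated with small relative $\ell^2$ error once $s^2\log p$ is a large multiple of $dn$. As in Theorem \ref{lower}, the joint law of the rows is part of the unknown model.

\section{Fewer covariates}
The next theorem shows that the condition $p\ge n^d$ cannot be weakened to $p\ge n^{d/20}$. Below that level, the exponent $1/4$ can be beaten.

\begin{thm}\label{fewer}
Fix $d\ge10$, $M$ and $\sigma$. Let $p\le n^{d/20}$ and $K=n^{1/3}$. There is an estimator whose mean squared prediction error tends to zero as $n\to\infty$, uniformly over all models with a $d$-locally i.i.d.\ design.
\end{thm}

We have not tried to optimize the constants $1/20$ and $1/3$, and we do not determine the minimax risk in this range.

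\section{Proofs of Theorems \ref{lower} and \ref{signs}}
Throughout this section we assume \eqref{range}, define $s$ by \eqref{sdef}, and put $L:=\log p$ and $N:=\lfloor p/2\rfloor$. Since $d\le L\le n/d$,
\begin{equation}\label{ssize}
210\,d\le s\le 211\sqrt{dn/L}\le 211\sqrt n .
\end{equation}

Let $U$ be an $n\times s$ matrix of independent uniform signs. Let $U'$ be obtained by permuting the entries of each row of $U$ uniformly at random, independently for different rows. We call $U$ and $U'$ {\it twins}. They have the same row sums, and given these sums they are independent and identically distributed. For disjoint sets $S,T\subseteq\{1,\ldots,N\}$ of size $s$, let $R_{S,T}$ be the law of the $n\times N$ matrix that has $U$ in the columns $S$, $U'$ in the columns $T$, and independent uniform signs elsewhere. Its rows are i.i.d., and $R_{S,T}=R_{T,S}$. Let $R_S$ be the average of $R_{S,T}$ over all choices of $T$.

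\begin{lmm}\label{key}
For each $S$ there is a law $Q_S$ on $n\times N$ sign matrices, within total variation distance $1/20$ of $R_S$, under which any $d$ columns consist of independent uniform signs, and so do the $s$ columns in $S$.
\end{lmm}

\begin{proof}
We first show that a few columns of a pair of twins have a moderate density. Let $I$ consist of $a$ columns of $U$ and $b$ columns of $U'$, with $a+b\le d$. Let $\ell_I$ be the density of these columns with respect to the uniform law. It is the product over the $n$ rows of a density $\psi$ on $\{-1,1\}^{a+b}$. If $u$ and $u'$ are corresponding rows of the twins, and $\pi$ is the permutation that relates them, then
\[
\ee\biggl(\prod_{j\in A}u_j\prod_{j\in B}u'_j\biggr)=\pp(\pi(B)=A)=1_{\{|A|=|B|\}}\binom{s}{|A|}^{-1}.
\]
These are the Fourier coefficients of $\psi$. By \eqref{ssize}, $400ab/s^2\le1/2$. So by hypercontractivity (Lemma \ref{hyper} in the Appendix),
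\[
\|\psi\|_{21}^2\le\sum_{t=0}^{\min(a,b)}20^{2t}\binom at\binom bt\binom st^{-2}\le\sum_{t\ge0}\biggl(\frac{400ab}{s^2}\biggr)^t\le e^{800ab/s^2}.
\]
Hence $\|\ell_I\|_{21}^{21}\le \exp(8400\,ndb/s^2)\le p^{b/5}$, by \eqref{sdef}. Let
\[
\tau_I:=(100s)^{|I|/20}p^{b/100}.
\]
Under the law of the twins, the probability that $\ell_I>\tau_I$ is at most $\tau_I^{-20}\|\ell_I\|_{21}^{21}\le(100s)^{-|I|}$. Let $E$ be the event that $\ell_I\le\tau_I$ for all $I$ with $1\le |I|\le d$. Then
\[
\pp(E^c)\le\sum_{t\ge1}(2s)^t(100s)^{-t}=\frac1{49}.
\]

On $E^c$, replace $U'$ by a fresh matrix of independent uniform signs. This leaves $U$ unchanged. After the replacement, the density of the columns $I$ is at most $\tau_I+1\le2\tau_I$ everywhere. Define $P_{S,T}$ and $P_S$ in the same way as $R_{S,T}$ and $R_S$, using the modified pair. Then $P_S$ is within distance $1/49$ of~$R_S$.

We now apply Lemma \ref{mend} from the Appendix to $P_S$, treating each column as one coordinate with values in $\{-1,1\}^n$. Let $g$ and $g^T$ be the densities of $P_S$ and $P_{S,T}$, and let $g_J$ and $g^T_J$ be their Hoeffding components, defined in \eqref{hoeffdec}. Take $J$ with $1\le|J|\le d$, and let $b:=|J\setminus S|$. If $b=0$, then $g_J=0$, because the columns in $S$ are uniform. If $b\ge1$, then $g^T_J=0$ unless $J\subseteq S\cup T$. The proportion of sets $T$ with this property is at most $(s/(N-s))^b\le(3s/p)^b$. For each of them, $g^T_J$ is a signed sum of at most $2^d$ marginal densities, each bounded by $2\tau_J$. Therefore
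\[
\|g_J\|_\infty\le (3s/p)^b\,2^{d+1}(100s)^{d/20}p^{b/100}.
\]
For a given $b\ge 1$ there are at most $(2s)^{d-1}p^b$ sets $J$. So the number $\delta$ of Lemma \ref{mend} satisfies
\[
\delta^2\le C^ds^{1.1d-1}\sum_{b\ge1}(9s^2p^{-0.98})^b\le C^ds^{1.1d+1}p^{-0.98}\le (Cn^{-0.18})^d,
\]
where we have used $s\le211\sqrt n$, $p\ge n^d$ and $d\ge2$. If $n_0$ is large, then $\delta\le1/100$. Lemma \ref{mend} gives a law $Q_S$ with the required marginals, and its distance from $R_S$ is at most $2\delta+1/49<1/20$.
\end{proof}

Suppose that a matrix has law $Q_S$, and that each column outside $S$ is multiplied by an independent uniform sign. Then any $d$ columns still consist of independent uniform signs, and in addition each row is uniform on $\{-1,1\}^N$. We use this observation in both of the proofs below.

\begin{proof}[Proof of Theorem \ref{signs}]
Choose $S$ and $z\in\{-1,1\}^N$ independently and uniformly, and given these let $A$ have law $Q_S$. Put $X_{i,j}:=Mz_jA_{i,j}$ for $j\le N$, and fill the other columns with independent uniform signs multiplied by $M$. Let $\beta^*=\beta^{S,z}$ have entries $Kz_j/s$ for $j\in S$, and zero elsewhere. Conditionally on $\beta^*$, this is a model of the required kind. It is therefore enough to bound the error averaged over $\beta^*$.

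Suppose for a moment that $A$ has law $R_S$ instead, so that it is drawn from $R_{S,T}$ for a random $T$. The columns in $S$ and the columns in $T$ have the same sum, so $\beta^{S,z}$ and $\beta^{T,z}$ produce the same responses. Since $R_{S,T}=R_{T,S}$, the joint law of $(S,T,z)$ and the data is unchanged when $S$ and $T$ are exchanged. The squared distance in $L^2$ between $\beta^{S,z}\cdot\bbx$ and $\beta^{T,z}\cdot\bbx$ is $2K^2M^2/s$. So $\tilde f$ is at squared distance at least $K^2M^2/(2s)$ from one of them. By symmetry, it is that far from $\beta^{S,z}\cdot\bbx$ with probability at least $1/2$. Under $Q_S$ the same event has probability at least $9/20$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose first that $\sigma\le KM/\sqrt d$. By \eqref{ssize}, it suffices in this case to prove a lower bound of $cK^2M^2/s$.

Fix $S:=\{1,\ldots,s\}$. We define a model for each triple $(k,T,z)$, where $k\in\{1,2\}$, $T\subseteq\{s+1,\ldots,N\}$ has size $s$, and $z=(z_j)_{s<j\le N}$ is a vector of signs. Take the following three independent objects.
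\begin{itemize}
\item A sequence $\eta_1,\ldots,\eta_n$ of independent uniform signs.
\item A matrix $A^k$, obtained by drawing from $R_{S,T}$ and multiplying column $j$ by $z_j$ for each $j>s$.
\item A matrix $A^{3-k}$, obtained by drawing from $Q_S$ and multiplying each column $j>s$ by an independent uniform sign.
\end{itemize}
Index the covariates by pairs $(r,j)$, with $r\in\{1,2\}$ and $j\le N$, and add a covariate equal to zero if $p$ is odd. Define
\[
X_{i,(r,j)}:=\begin{cases} M(\eta_i-A^r_{i,j})/2 &\text{if } j\le s,\\ MA^r_{i,j}&\text{if } j>s.\end{cases}
\]
Let $\beta^*_{(k,j)}:=2K/(3s)$ for $j\in S$, let $\beta^*_{(k,j)}:=Kz_j/(3s)$ for $j\in T$, and let all other coefficients vanish. Then $\|\beta^*\|_1=K$. Since twins have equal row sums,
\[
Y_i=KM\eta_i/3+\ve_i .
\]
The rows of $A^k$ are i.i.d.\ and each row of $A^{3-k}$ is uniform, so the vectors $\bbx_i$ have a common law. The response, the error and any $d$ covariates are obtained row by row from $\eta$, $\ve$, $A^k$ and at most $d$ columns of $A^{3-k}$. Thus the data are $d$-locally i.i.d.

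Take any $\beta\in\rr^p$, and let $a_r:=\sum_{j\le s}\beta_{(r,j)}$. In the model $(k,T,z)$, the variable $(\beta-\beta^*)\cdot\bbx_i$ is a sum of three independent centered terms, which are linear in $\eta_i$, in row $i$ of $A^k$, and in row $i$ of $A^{3-k}$ respectively. Keeping the first and the third, and using the Cauchy--Schwarz inequality, we get
\[
\|\beta-\beta^*\|_\Sigma^2\ge D_k(\beta):=M^2\biggl(\frac{a_1+a_2}2-\frac K3\biggr)^2+\frac{M^2a_{3-k}^2}{4s}.
\]
Either $a_1+a_2\le K/3$, or one of $a_1$ and $a_2$ exceeds $K/6$. In both cases,
\begin{equation}\label{either}
\max\{D_1(\beta),D_2(\beta)\}\ge\Delta:=\frac{K^2M^2}{144s}.
\end{equation}

Let $\pp_k$ be the law of the data when $k$ is fixed and $(T,z)$ is uniformly random. The data are a function of $(\eta,\ve,A^1,A^2)$ that does not involve $(k,T,z)$. If $Q_S$ were replaced by $R_S$, then $A^1$ and $A^2$ would be i.i.d., with a law not depending on $k$. So $\pp_1$ and $\pp_2$ are within distance $1/20$ of a common law. By \eqref{either},
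\[
\pp_1(D_1(\tilde\beta)\ge\Delta)+\pp_2(D_2(\tilde\beta)\ge\Delta)\ge\frac9{10}.
\]
Consequently $\mspe(\tilde\beta)\ge9\Delta/20$ in one of the models $(k,T,z)$.

Now suppose that $\sigma>KM/\sqrt d$. The term containing $\sigma$ is then the larger of the two, and a standard argument with i.i.d.\ data suffices. Let $\rho:=(KM/\sigma)\sqrt{n/L}$, so that $\rho\le\sqrt n$, and let $m:=\lceil4\rho\rceil$. Let the entries of the design be independent and uniform on $\{-M,M\}$. Form $m$ disjoint groups of $\lfloor p/m\rfloor\ge\sqrt p$ covariates. Let $\beta^*$ equal $K/m$ at one uniformly chosen position in each group, and zero elsewhere. Comparing with the model $\beta^*=0$ shows that the mutual information between $\beta^*$ and the data is at most
\[
\frac{nK^2M^2}{2m\sigma^2}=\frac{\rho^2L}{2m}\le\frac{mL}{32}.
\]
In each group, guess a position at which $\tilde\beta$ is largest. A fixed guess is correct in at least half of the groups with probability at most $2^mp^{-m/4}\le p^{-m/8}$. By Fano's inequality (Lemma \ref{fano} in the Appendix), our guess achieves this with probability at most $1/4+8(\log2)/L\le1/2$. Each wrong group contributes at least $K^2/(2m^2)$ to $\|\tilde\beta-\beta^*\|_2^2$. Hence the average of $\mspe(\tilde\beta)$ over $\beta^*$ is at least
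\[
\frac{K^2M^2}{8m}\ge\frac1{40}\min\bigl\{K^2M^2,\ KM\sigma\sqrt{L/n}\bigr\}. \qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{upper} and \ref{fewer}}
We continue to write $L=\log p$. Let $V$ be the largest absolute value of an entry of $\Sigma-\hat\Sigma$. Each entry involves two columns only, so Hoeffding's inequality and a union bound give
\begin{equation}\label{entry}
(\ee V^2)^{1/2}\le CM^2\sqrt{L/n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{upper}]
The proof of \cite[Theorem 2]{chatterjee13} is carried out conditionally on the design, and so applies here. It gives
\[
\ee\|\tilde\beta^K-\beta^*\|_{\hat\Sigma}^2\le \frac{2K}n\,\ee\max_j\biggl|\sum_{i=1}^n\ve_iX_{i,j}\biggr|\le2KM\sigma\sqrt{\frac{2\log(2p)}n}.
\]
Since $\|\tilde\beta^K-\beta^*\|_1\le2K$, it remains to show that when $M=1$,
\begin{equation}\label{goal}
\ee\sup_{\|\beta\|_1\le1}\bigl(\|\beta\|_\Sigma^2-2\|\beta\|_{\hat\Sigma}^2\bigr)\le C\sqrt{\frac L{dn}}+\frac{CL(\log d)^2}n .
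\end{equation}
For $d<384$ this follows from \eqref{entry}. Otherwise, let $k\ge 0$ be the largest integer with $384\cdot4^k\le d$. For $0\le l\le k$, define
\[
\theta_l:=2^{l-k},\qquad m_l:=\frac{96(l+1)}{\theta_l^2},\qquad \lambda_l:=\min\biggl\{\lambda,\frac{\kappa}{\theta_l^2}\biggr\},
\]
where $\lambda:=m_0^{3/2}\sqrt{L/n}$, and $\kappa\in(0,1)$ is a universal constant to be chosen later. The $m_l$ decrease with $l$, and
\[
\sum_{r\ge l}m_r\le2m_l,\qquad 4m_0\le d<16m_0,\qquad \lambda_l\le m_l/4.
\]

Fix $\beta$ with $\|\beta\|_1\le1$, and let $f(x):=\beta\cdot x$ on $[-1,1]^p$. An {\it atom} is a random function that equals $x\mapsto\mathrm{sign}(\beta_j)x_j$ with probability $|\beta_j|$, and equals zero with the remaining probability. We write $\ee'$ and $\pp'$ for expectation and probability over the atoms. For each $l$, let $g_l$, $g_l'$ and $g_l''$ be averages of $m_l$ atoms, all atoms being independent. At every point $x$, each of the three has mean $f$ and satisfies
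\begin{equation}\label{maurey}
\pp'(|g_l-f|\ge t)\le2e^{-m_lt^2/2},\qquad \ee'(g_l-f)^4\le16m_l^{-2}.
\end{equation}
Let $\nu(x)$ be the largest $l\ge1$ such that $|g_l''(x)|>\theta_l/2$, or $0$ if there is no such $l$. Put
\[
h_l:=g_lg_l'1_{\{\nu=l\}},\qquad q_l:=\pp'(\nu=l).
\]
Then $\ee'h_l=f^2q_l$ and $\sum_lq_l=1$, so $\sum_lh_l$ is an unbiased estimate of $f^2$. The function $h_l$ is built from at most $4m_l\le d$ atoms. It therefore belongs to a class $\mathcal H_l$, not depending on $\beta$, of at most $(2p+1)^{4m_l}$ functions, each involving at most $d$ coordinates.

Write $Ph:=\ee h(\bbx)$, $P_nh:=n^{-1}\sum_ih(\bbx_i)$ and $h^-:=\max\{-h,0\}$. Let
\[
W_l:=\max_{h\in\mathcal H_l}\biggl(Ph-P_nh-\frac{\lambda_l}2P\bigl(h^2e^{\lambda_lh^-}\bigr)\biggr).
\]
For each $h\in\mathcal H_l$, the variables $h(\bbx_i)$ are i.i.d. The inequality $e^{-u}\le1-u+\frac12u^2e^{u^-}$ then gives $\ee e^{n\lambda_lW_l}\le|\mathcal H_l|$. By Jensen's inequality,
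\begin{equation}\label{wbound}
\sum_l\ee W_l\le\frac{CL}n\sum_l\frac{m_l}{\lambda_l}\le\frac{CLm_0}{n\lambda}+\frac{CL(k+1)^2}{\kappa n}.
\end{equation}

Next, $h_l^-\le(g_l-g_l')^2/4$. By Hoeffding's inequality, $\pp'(|g_l-g_l'|\ge t)\le2e^{-m_lt^2/4}$, and so $\ee'e^{\lambda_l(g_l-g_l')^2/2}\le C$. Since $\nu$, $g_l$ and $g_l'$ are independent, the Cauchy--Schwarz inequality and \eqref{maurey} give
\[
\ee'\bigl(h_l^2e^{\lambda_lh_l^-}\bigr)\le Cq_l\,\ee'g_l^4\le Cq_l(f^4+m_l^{-2}).
\]
Take $h=h_l$ in the definition of $W_l$, average over the atoms and sum over $l$. The result is
\begin{equation}\label{sum}
Pf^2-P_nf^2\le\sum_lW_l+C\,P\biggl(\sum_l\lambda_lq_l(f^4+m_l^{-2})\biggr).
\end{equation}

We bound the last sum at each point $x$. If $\theta_l\ge|f|/2$, then $\lambda_lf^4\le4\kappa f^2$. If $\theta_l<|f|/2$, then $l<k$, and $\nu=l$ forces $|g''_{l+1}|\le\theta_l<|f|/2$. In that case \eqref{maurey} gives $q_l\le C\theta_l^4/f^4$, and hence $\lambda_lq_lf^4\le C\kappa\theta_l^2$. Summing the two kinds of terms,
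\[
\sum_l\lambda_lq_lf^4\le C\kappa f^2 .
\]
Similarly, if $\theta_l\le4|f|$, then $\lambda_lm_l^{-2}\le\kappa\theta_l^2\le16\kappa f^2$. If $\theta_l>4|f|$ and $l\ge1$, then $\nu=l$ forces $|g_l''-f|>\theta_l/4$, and \eqref{maurey} gives $q_l\le e^{-3l}$. This last bound is trivially true for $l=0$. Since $m_l\ge4^{-l}m_0$ and $e^3>16$,
\[
\sum_l\lambda_lq_lm_l^{-2}\le16\kappa f^2+C\lambda m_0^{-2}.
\]
Choose $\kappa$ so small that the multiples of $Pf^2$ on the right side of \eqref{sum} add up to at most $\frac12Pf^2$. Then
\[
Pf^2-2P_nf^2\le2\sum_lW_l+C\lambda m_0^{-2},
\]
and the right side does not depend on $\beta$. Both $\lambda m_0^{-2}$ and $Lm_0/(n\lambda)$ equal $\sqrt{L/(m_0n)}$. Thus \eqref{goal} follows from \eqref{wbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fewer}]
In this proof, constants may depend on $d$, $M$ and $\sigma$. After rescaling we may assume that $K=M=1$ and that the errors have variance $O(n^{-2/3})$. We must then achieve an error of $o(n^{-2/3})$.

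We add a strongly convex penalty to the Lasso, a standard device (see, for example, \cite{sst}). Let $q:=1+1/\log(ep)$ and $\Phi(\beta):=\frac12\|\beta\|_q^2$. The function $\Phi$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ \cite{bcl}, and $\|u\|_1\le e\|u\|_q$. Therefore
\[
(\nabla\Phi(u)-\nabla\Phi(v))\cdot(u-v)\ge\frac c{\log n}\|u-v\|_1^2 .
\]
Let $\lambda:=n^{-7/10}$. Let $\tilde\beta$ and $b$ minimize, over the unit $\ell^1$ ball, the functions
\[
\frac1{2n}\sum_{i=1}^n(Y_i-\beta\cdot\bbx_i)^2+\lambda\Phi(\beta)\quad\text{and}\quad\frac12\|\beta-\beta^*\|_\Sigma^2+\lambda\Phi(\beta)
\]
respectively. The vector $b$ is not random, and comparison with $\beta^*$ gives $\|b-\beta^*\|_\Sigma^2\le\lambda$. Put $h:=\tilde\beta-b$ and
\[
\xi:=\frac1n\sum_{i=1}^n\ve_i\bbx_i+(\Sigma-\hat\Sigma)(b-\beta^*).
\]
Adding the first order conditions for the two minimizers, we get
\[
\|h\|_{\hat\Sigma}^2+\frac{c\lambda}{\log n}\|h\|_1^2\le\xi\cdot h\le\|\xi\|_\infty\|h\|_1 .
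\]
Hence $\|h\|_1\le C\lambda^{-1}\|\xi\|_\infty\log n$, and
\begin{equation}\label{hbound}
\|h\|_\Sigma^2\le\|h\|_{\hat\Sigma}^2+V\|h\|_1^2\le C(\log n)^2(\lambda^{-1}+V\lambda^{-2})\|\xi\|_\infty^2 .
\end{equation}

Let $r$ be the even member of $\{d-2,d-1\}$. Then $r\ge4d/5\ge8$, and so $p^{2/r}\le n^{1/8}$. Each coordinate of $(\Sigma-\hat\Sigma)(b-\beta^*)$ is an average of $n$ centered terms, bounded by $4$ and of variance at most $\lambda$. Its $r$th power is a linear combination of monomials that involve at most $r+1\le d$ columns each. Its $r$th moment is therefore the same as for i.i.d.\ rows. Since $n\lambda\ge1$, Rosenthal's inequality bounds this moment by $C(\lambda/n)^{r/2}$. The coordinates of the other part of $\xi$ are conditionally Gaussian, with variance $O(n^{-5/3})$. Thus
\[
(\ee\|\xi\|_\infty^4)^{1/2}\le Cp^{2/r}\lambda/n+Cn^{-5/3}\log n\le Cn^{-63/40}.
\]
By \eqref{entry}, \eqref{hbound} and the Cauchy--Schwarz inequality, $\ee\|h\|_\Sigma^2\le Cn^{-27/40}(\log n)^3$. So $\mspe(\tilde\beta)\le2\lambda+2\ee\|h\|_\Sigma^2=o(n^{-2/3})$, as required.
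\end{proof}

\section*{Appendix}
The first lemma collects two standard consequences of the hypercontractive inequality; see \cite[Chapter 9]{odonnell}. Norms are taken with respect to the uniform law.

\begin{lmm}\label{hyper}
Let $\phi(z)=\sum_Ic_I\prod_{j\in I}z_j$ be a function on $\{-1,1\}^m$. Then $\|\phi\|_q^2\le\sum_I(q-1)^{|I|}c_I^2$ for every $q\ge2$. If $\phi$ has degree at most $d$, then $\|\phi\|_2\le e^d\|\phi\|_1$.
\end{lmm}

Let $\Omega$ be a finite set, and let $\ee$ denote expectation under the uniform law on $\Omega^N$. The Hoeffding components of a function $F$ on $\Omega^N$ are
\begin{equation}\label{hoeffdec}
F_J:=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\ee(F\mid x_I),\qquad J\subseteq\{1,\ldots,N\}.
\end{equation}
Components belonging to different sets are orthogonal, and $\ee(F\mid x_I)=\sum_{J\subseteq I}F_J$. For $\Omega=\{-1,1\}$, the next lemma is essentially Theorem 1.1 of \cite{oz}. We need a bound that does not depend on the size of $\Omega$. We get it by conditioning on a random set of coordinates, in the spirit of the square function estimates of Bourgain \cite{bourgain80}.

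\begin{lmm}\label{mend}
Let $P$ be a law on $\Omega^N$ with density $g$ with respect to the uniform law, and let $S$ be a set of coordinates such that $x_S$ is uniform under $P$. Let
\[
\delta:=(2e)^d\biggl(\sum_{1\le|J|\le d}\|g_J\|_\infty^2\biggr)^{1/2}.
\]
There is a law $Q$, within total variation distance $2\delta$ of $P$, under which $x_S$ is uniform and $x_J$ is uniform whenever $|J|\le d$.
\end{lmm}

\begin{proof}
Let $\mathcal V$ be the space of functions $F$ such that $F_J=0$ for $|J|>d$. For $F\in\mathcal V$, $x\in\Omega^N$ and $z\in\{-1,1\}^N$, let
\[
\phi_x(z):=\ee\bigl(F\mid x_{\{j:z_j=1\}}\bigr)=\sum_JF_J(x)\prod_{j\in J}\frac{1+z_j}2 .
\]
This is a polynomial of degree at most $d$ in $z$, with coefficients $c_I(x)=\sum_{J\supseteq I}2^{-|J|}F_J(x)$. By orthogonality, $\ee(c_Ig_I)=2^{-|I|}\ee(F_Ig_I)$. Therefore
\[
\ee(F(g-1))=\ee\sum_{1\le|I|\le d}2^{|I|}c_Ig_I .
\]
Applying the Cauchy--Schwarz inequality to the sum, then Lemma \ref{hyper}, and then Jensen's inequality for each fixed $z$, we obtain
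\[
|\ee(F(g-1))|\le e^{-d}\delta\,\ee\|\phi_x\|_2\le\delta\,\ee\|\phi_x\|_1\le\delta\,\ee|F| .
\]
By the Hahn--Banach theorem, there is a function $h$ with $|h|\le\delta$ such that $\ee(Fh)=\ee(F(g-1))$ for all $F\in\mathcal V$. In particular, $h_J=g_J$ for $1\le|J|\le d$. Let $h':=h-\ee(h\mid x_S)$, so that $|h'|\le2\delta$ and $\ee(h'\mid x_S)=0$. Since $g_J=0$ for all nonempty $J\subseteq S$, we still have $h'_J=g_J$ for $1\le|J|\le d$. Consider the function
\[
\frac{g+2\delta-h'}{1+2\delta}.
\]
It is at least $g/(1+2\delta)$, and its conditional expectation given $x_S$, or given any $d$ coordinates, equals $1$. It is therefore the density of a law $Q$ with the stated properties.
\end{proof}

The last lemma is a well-known form of Fano's inequality.

\begin{lmm}\label{fano}
Let $\theta$ and $Z$ be random variables with mutual information $I$. Suppose that an event determined by $(\theta,Z)$ has probability at most $\alpha<1$ under the product of their laws. Then its probability under their joint law is at most $(I+\log2)/\log(1/\alpha)$.
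\end{lmm}

\begin{proof}
Let $t$ be the probability under the joint law. The data processing inequality, applied to the indicator of the event, gives $I\ge t\log(1/\alpha)-\log2$.
\end{proof}

\end{document}
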